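# Learning a Nondeterministic Exogenous Block MDP using a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that cannot be reset must learn, within one trajectory, to separate what it controls from the time-correlated noise around it. The Exogenous Block MDP (Ex-BMDP) formalizes this task. Levine et al. (2025) solved it for exactly deterministic controllable dynamics, and left open whether even rare deviations can be tolerated.

We give two guarantees that dispense with determinism. The first algorithm, **TEMPER**, recovers the latent dynamics and encoder in polynomially many steps under adversarial, noise-dependent deviations. If deviations can be undone in a bounded number of steps, it tolerates about one per *mixing time* of the noise. This rate is optimal up to a logarithmic factor. At higher rates the representation is unidentifiable, but control remains possible. The second algorithm, **ANVIL**, handles arbitrary stochastic dynamics and arbitrary, non-mixing noise. It earns the optimal risk-averse value per step, up to $O(\epsilon)$, after polynomially many steps. The degree of the polynomial depends only on the number of actions and the product of $\epsilon$ and the risk aversion. Both results concern sample complexity, not computation.

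## 1 Introduction

In an Ex-BMDP (Efroni et al., 2022b), an agent receives observations $x_t\sim\mathcal Q(s_t,e_t)$. The *endogenous* state $s_t$ lies in a small set $\mathcal S$, responds to actions, and is determined by $x_t$. The *exogenous* state $e_t$ ignores the agent and may be arbitrarily complex. The agent has a class $\mathcal F$ of classifiers that can recognize each endogenous state. Its sample complexity should scale with $|\mathcal S|$ and $\ln|\mathcal F|$, and not with the number of observations or exogenous states.

The STEEL algorithm (Levine et al., 2025) achieves this without resets. It repeats an action sequence until the endogenous state enters a cycle, and then labels observations by their position in the cycle. One deviation from the deterministic dynamics can corrupt every later label. Even with resets, the PPE algorithm (Efroni et al., 2022b) assumes only about one deviation per $4|\mathcal S|$ episodes.

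The obstacle is feedback. Once deviations are common on the way to a distant state, the agent must correct its course using an encoder that it has not yet verified. A wrong encoder makes the actions depend on the noise. A failed journey may then refute only that encoder, out of exponentially many.

We overcome this obstacle in two ways. First, we recover the representation whenever the per-step deviation probability $p$ satisfies

$$p\lesssim \frac1{D+t_{\rm mix}}\quad\text{for arbitrary deviations},\qquad p\lesssim\frac1{t_{\rm mix}}\quad\text{for locally reversible dynamics}.$$

Here $D$ is the latent diameter, $t_{\rm mix}$ is the mixing time of the noise, and logarithmic factors are suppressed. In the second case, a single journey can contain many deviations.

Second, we learn to act without recovering the representation. For any stochastic dynamics, any noise sequence, risk aversion $\lambda$ and planning horizon $H$, this takes

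$$\left(|\mathcal S|H|\mathcal A|/\epsilon\right)^{O\left(1+\frac{\ln|\mathcal A|}{\lambda\epsilon}\right)}\ln|\mathcal F|$$

steps. The exponent does not depend on the horizon, the number of states or the mixing time.

In summary, we (1) resolve the question of rare deviations left open by Levine et al. (2025), (2) show that the tolerated rates are nearly optimal, and (3) give a polynomial-sample approximation scheme for control under general stochastic dynamics.

## 2 Related Works

### 2.1 Learning Ex-BMDPs

Lamb et al. (2023) and Levine et al. (2024) study a single trajectory with deterministic dynamics, without finite-sample bounds. The polynomial guarantees that we know of for general stochastic dynamics each require something further:

- Efroni et al. (2022a) assume explicitly factored observations.
- Xie et al. (2023) assume Bellman completeness.
- Mhammedi et al. (2024) assume a simulator that can return to earlier observations.

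Wan et al. (2024) and Maran et al. (2026) take the division into endogenous and exogenous variables as known.

| | No resets | Latent dynamics | Noise may affect dynamics | Needs mixing | Guarantee |
|---|---|---|---|---|---|
| PPE | no | $p\lesssim 1/(\lvert\mathcal S\rvert H)$ | no | no | representation |
| STEEL | yes | $p=0$ | no | yes | representation |
| Mhammedi et al. | no | arbitrary | no | no | control |
| **TEMPER** | yes | rates above | yes | yes | representation |
| **ANVIL** | yes | arbitrary | yes | no | risk-averse value |

### 2.2 Techniques

TEMPER combines several established ideas:

- the "known state" argument of Kearns and Singh (2002);
- the state-counting argument of automaton testing (Chow, 1978);
- halving (Littlestone, 1988);
- tests indexed by pairs of hypotheses (Xie and Jiang, 2021);
- classification under bounded label noise (Massart and Nédélec, 2006).

ANVIL uses the criterion of Howard and Matheson (1972), and optimistic exponential weights in the spirit of Zhang (2022).

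Both analyses use the fact that, once the noise is fixed, all policies pass through the same few states. This is the coverability property identified by Xie et al. (2023). Our contribution is to build tests that exploit it without Bellman completeness.

## 3 Notation and Assumptions

Throughout:

- The agent interacts in one trajectory from an arbitrary initial state. It has $A=|\mathcal A|\ge2$ actions and knows a bound $N\ge|\mathcal S|$.
- There is a map $\phi^*$ with $\phi^*(x_t)=s_t$. The state $e_t$ need not be recoverable from $x_t$.
- The finite class $\mathcal F$ contains $x\mapsto\mathbb 1[\phi^*(x)=s]$ for each $s$.
- Given $f_1,\dots,f_k\in\mathcal F$, form an encoder that returns the first $i$ with $f_i(x)=1$, or $1$ if there is none. Let $\Phi_k$ be the set of these encoders. Then $\Phi_{|\mathcal S|}$ contains $\phi^*$ under every numbering of $\mathcal S$.

For **Theorem 1 only**:

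- The noise $e_t$ is a Markov chain with stationary distribution $\pi_{\mathcal E}$. Its mixing time is at most a known $\hat t_{\rm mix}\geq 1$. Write $Q_s$ for the law of $x\sim\mathcal Q(s,e)$ with $e\sim\pi_{\mathcal E}$.
- There is an unknown *nominal* transition function $T:\mathcal S\times\mathcal A\to\mathcal S$, which we extend to action sequences. Its shortest-path distance $d$ is bounded by a known integer $D\ge1$.
- At each step, an adversary sees all past and present states, noise, observations and actions. It chooses the law of $s_{t+1}$, subject to $\Pr(s_{t+1}\ne T(s_t,a_t))\le p$. Given the past, $s_{t+1}$ and $e_{t+1}$ are independent.
- A *reversal time* $b\in\{1,\dots,D\}$ is known. This means $d(s',s)\le b$ whenever a nominal step or a deviation can lead from $s$ to $s'$. **The choice $b=D$ is always valid.**

For **Theorem 2 only**:

- The noise is an arbitrary fixed sequence. Random noise is covered by conditioning.
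- The state evolves as $s_{t+1}\sim P_t(s_t,a_t)$. The kernels $P_t$ are fixed in advance, and so may depend on the noise. Each $P_t(s,a)$ belongs to an unknown set $\mathcal P(s,a)$. Singleton sets give the ordinary stochastic Ex-BMDP.
- The agent observes rewards $r_t=r(s_t,a_t)\in[0,1]$.
- For $\lambda>0$ and a horizon $H$, set $V_H=0$ and

$$V_i(s)=\max_a\Big\{r(s,a)-\frac1\lambda\ln\sup_{P\in\mathcal P(s,a)}\mathbb E_{s'\sim P}\,e^{-\lambda V_{i+1}(s')}\Big\},\qquad g_\lambda=\frac1H\min_sV_0(s).\tag{1}$$

Thus $g_\lambda$ is the optimal risk-averse value per step, from the worst initial state.

## 4 Algorithms

The algorithms are given in full in Appendix A and analyzed in Appendix B.

### 4.1 Recovering the representation

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$ and $\tau=\hat t_{\rm mix}\lceil\log_2(3200DN^2/\epsilon)\rceil$. Suppose that*

$$p\le\frac{10^{-4}}{\min\{2D+\tau,\ b(b+\tau)\}}.$$

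*With probability at least $1-\delta$, TEMPER outputs $\mathcal S',T',\phi'$ such that, for some bijection $\sigma:\mathcal S\to\mathcal S'$ and all $s,a$,*

$$T'(\sigma(s),a)=\sigma(T(s,a)),\qquad Q_s\big(\phi'(x)=\sigma(s)\big)\ge1-\epsilon .$$

*The number of steps is*

$$O\big(N^5A^2(D+\tau)^5\Lambda+N^2(D+\tau)\Lambda/\epsilon^2\big),$$

*where $\Lambda=O(N\ln|\mathcal F|+NA\ln(2N)+\ln(1/\delta))$.*

Appendix D shows that the tolerance is optimal up to logarithmic factors, both for $b=D$ and for bounded $b$.

**TEMPER Phase 1: Learning the dynamics.** TEMPER maintains a set of hypotheses, each consisting of an encoder and an automaton. It samples a surviving hypothesis with the most states and navigates with it, re-planning at regular intervals.

At a random point it runs a *probe*: an open-loop sequence long enough for the noise to mix. Whatever correlation feedback has created between state and noise, the last transition of the probe is observed under nearly stationary noise. Probing a true transition often enough therefore eliminates every hypothesis that misrepresents it.

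A surviving hypothesis might still mistake a small deviation for a large setback. Such a *jump* refutes it immediately. We show that jumps are shared among hypotheses, so they cannot delay exploration for long.

**TEMPER Phase 2: Refining the encoder.** Phase 1 yields the exact automaton and a coarse encoder. TEMPER uses them to aim at each state equally often. Some of the resulting labels are wrong, but the correct label dominates each wrong one. Minimizing the training error then gives accuracy $1-\epsilon$.

### 4.2 Control under arbitrary stochastic dynamics

**Theorem 2.** *Fix $\lambda>0$, $\epsilon\in(0,1)$ and an integer $K\ge1$. Let*

$$L=\Big\lceil\frac{\ln(NK^2/\epsilon^2)}{\lambda\epsilon}\Big\rceil,\qquad H=KL,\qquad \Gamma=N\big(\ln|\mathcal F|+H\ln A+K\ln(1+K/\epsilon)\big).$$

*The expected average reward of ANVIL over its first $nH$ steps is at least $g_\lambda-9\epsilon$ for every*

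$$n\ge\frac{2A\Gamma}{\epsilon}\Big(\frac{NK^2}{\epsilon^2}\Big)^{1+\frac{\ln A}{\lambda\epsilon}}.$$

The ordinary average reward is covered when no single random outcome is catastrophic.

**Corollary 3.** *Suppose a policy $\pi$, a number $g$ and a function $u:\mathcal S\to[0,U]$, with $U>0$, satisfy*

$$r(s,\pi(s))+\mathbb E_{s'\sim P}\,u(s')\ge g+u(s)$$

*for all $s$ and $P\in\mathcal P(s,\pi(s))$. Suppose also that $u$ varies by at most $\omega>0$ on the support of each such $P$. With $\lambda=8\epsilon/\omega^2$ and $K=\lceil U/\epsilon\rceil$, Theorem 2 gives expected average reward at least $g-11\epsilon$, with exponent $1+\omega^2\ln A/(8\epsilon^2)$.*

In a communicating MDP, one may take $g$ and $u$ to be the optimal gain and bias (Puterman, 1994).

**Overview.** ANVIL keeps weights on *certificates*. A certificate is a policy together with a claimed value function. It raises an *alarm* if, over a window of $L$ steps, following it earns much less than it claimed. A certificate that underperforms over $H$ steps must raise an alarm in some window.

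To test all certificates at once, ANVIL follows a randomly drawn one for a while and then acts uniformly at random. Other certificates tend to visit the same latent states, so their alarms are triggered too, although diluted by a factor that grows with $N$.

Ordinary bad luck could hide such a diluted signal in a one-step test. For the correct certificate, however, the probability of an alarm decays exponentially in $L$. Windows of logarithmic length therefore overcome the dilution, and guessing their actions costs only a polynomial factor.

## 5 Examples

We illustrate the theorems analytically and report no experiments.

**A slippery multi-maze.** Take the multi-maze environment studied by Levine et al. (2025). Let the distractors occasionally divert the agent's move to another cell adjacent to its current one. Every move can be undone in one step, so $b=1$. Theorem 1 recovers the map and encoder at deviation rate $\Omega(1/\tau)$. Apart from the mixing time, this rate depends on the size of the maze only logarithmically.

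**A stochastic combination lock.** A state consists of a level $i\in\{0,\dots,D\}$ and a bit that is redrawn uniformly at every step. Below level $D$:

- playing the bit raises the level with probability $3/4$, and otherwise lowers it by one (or leaves it at $0$);
- playing the other action returns the agent to level $0$.

Level $D$ pays reward $1$ and leads to level $0$.

From level $0$, an open-loop sequence of length $n$ reaches the reward with probability at most $n2^{-D}$, so feedback is essential. Corollary 3 applies with $u=i/(2D)$, $g=1/(4D)$, $\omega=1/D$ and $\epsilon=1/(88D)$. The exponent is then an absolute constant. Under any distractors, ANVIL averages one reward per $8D$ steps after $\mathrm{poly}(D)\ln|\mathcal F|$ steps.

## 6 Limitations and Conclusion

Both algorithms enumerate exponentially large classes. Unlike STEEL, they are not oracle-efficient. We have not optimized the constants or the polynomial in Theorem 1, which is worse than STEEL's when $p=0$.

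Theorem 2 is an approximation scheme: its degree grows as $\lambda\epsilon\to0$, and also with $\ln A$. We do not obtain a polynomial of fixed degree for risk-neutral control of every stochastic Ex-BMDP.

Within these limits, neither task requires determinism. For locally reversible dynamics, the mixing time of the noise determines how many deviations representation learning can tolerate. Control can remain polynomially learnable at constant deviation rates, with no mixing at all.

## A Full Algorithms

### A.1 TEMPER

Set

$$\eta=\frac{\epsilon}{3200DN^2},\quad L=\tau+b,\quad \kappa=\min\{b,\lceil D/L\rceil\},\quad K=\lceil2D/L\rceil+1,\quad \alpha=\frac1{200\kappa}.$$

A *hypothesis* $h$ consists of a size $k_h\le N$, an encoder $\phi_h\in\Phi_{k_h}$ and a map $T_h:[k_h]\times\mathcal A\to[k_h]$. Its distance $d_h$ must satisfy $d_h\le D$ and $d_h(T_h(z,a),z)\le b$ for all $z,a$. Let $\mathcal H$ be the set of hypotheses, so that $|\mathcal H|\le N|\mathcal F|^NN^{NA}$. Set

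$$\Lambda=\ln\frac{4NA|\mathcal H|}\delta,\qquad\beta=\frac1{16N^4K^3L^2A}.$$

For each $h$ and target label $y$, fix a stationary rule that follows shortest paths to $y$ in $T_h$ and takes an arbitrary action at $y$. Let $\mathrm{route}(z,\ell)$ be the first $\ell$ actions that this rule generates in $T_h$ from label $z$. A *block* decodes the current observation as $z=\phi_h(x)$ and executes $\mathrm{route}(z,L)$. A *run* consists of $K$ consecutive blocks, numbered from $0$.

**Phase 1.** Initially all hypotheses survive. Repeat for $n_1=\lceil20NA\Lambda/(\alpha\beta)\rceil$ rounds:

1. Draw $h$ from $\rho$, the uniform distribution on the survivors of largest size.
2. Independently and uniformly draw $y,z'\in[k_h]$, $j\in\{0,\dots,K-1\}$, $\ell\in\{0,\dots,L\}$ and $a\in\mathcal A$.
3. Execute blocks $0,\dots,j-1$ toward $y$. Let $x$ be the current observation.
4. Execute the *probe*: the sequence $w=\mathrm{route}(\phi_h(x),L)\cdot\mathrm{route}(z',\ell)$, followed by $a$.
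5. For every $h'\in\mathcal H$, file the probe under the key $(h',T_{h'}(\phi_{h'}(x),w),a)$.
6. Say that $\tilde h$ *errs* on a probe if $\phi_{\tilde h}(x_{t+1})\ne T_{\tilde h}(\phi_{\tilde h}(x_t),a_t)$ at some step of it. Eliminate $\tilde h$ if some key holds $n$ probes and $\tilde h$ errs on more than $\alpha n/8+\Lambda$ of them.
7. Say that $\tilde h$ *jumps* if $d_{\tilde h}(\phi_{\tilde h}(x_{t+1}),\phi_{\tilde h}(x_t))>b$. Eliminate every hypothesis that jumped during the round.

If no hypothesis survives, the algorithm fails.

**Phase 2.** Fix a survivor $h$ of largest size. For each label $z$, choose a label $y_z$ and a sequence $w_z$ of length $L$ with $T_h(y_z,w_z)=z$. These exist because every label has a predecessor. Perform $n_2=\lceil8N\Lambda/\epsilon^2\rceil$ sweeps, each doing the following for every $z$:

1. Execute a run toward $y_z$.
2. Decode once. Execute a shortest path from the decoded label to $y_z$, truncated to $b$ steps, and then $w_z$.
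3. Record the final observation with label $z$.

Return $[k_h]$, $T_h$ and an encoder in $\Phi_{k_h}$ with the fewest errors on the recorded data.

### A.2 ANVIL

Here $K,L,H$ are as in Theorem 2. A *certificate* $c$ consists of:

- an encoder $\phi\in\Phi_N$;
- maps $\pi_0,\dots,\pi_{H-1}:[N]\to\mathcal A$;
- maps $v_0,\dots,v_{K-1}$ from $[N]$ to the multiples of $\epsilon L$ in $[0,H]$, together with $v_K=0$.

Its *claim* is $g(c)=\min_zv_0(z)/H\in[0,1]$. The set $\mathcal C$ of certificates satisfies $\ln|\mathcal C|\le\Gamma$.

Divide time into epochs of $H$ steps, and each epoch into $K$ windows of $L$ steps. Indexing time within the epoch, to *follow* $c$ is to play $a_i=\pi_i(\phi(x_i))$. Certificate $c$ raises an *alarm* in window $k$ if all actions in the window agree with $c$ and

$$\Delta_k:=v_k(\phi(x_{kL}))-\sum_{i=kL}^{(k+1)L-1}r_i-v_{k+1}(\phi(x_{(k+1)L}))>2\epsilon L.$$

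Let $M=NK^2A^L/\epsilon^2$ and $\gamma=1/(2M)$. Start with $\rho_1$ uniform on $\mathcal C$. In epoch $m$:

1. Draw $c'\sim\rho_m$.
2. With probability $1-\epsilon$, follow $c'$ throughout and set $Z_m(c)=0$ for all $c$.
3. Otherwise, draw $k$ uniformly from $\{0,\dots,K-1\}$. Follow $c'$ before window $k$, and act uniformly at random for the rest of the epoch. Let $Z_m(c)$ indicate that $c$ raises an alarm in window $k$.
4. Set $\rho_{m+1}(c)\propto\rho_m(c)\exp(\gamma g(c)-Z_m(c))$.

## B Proofs

### B.1 Proof of Theorem 1

Identify $\mathcal S$ with $[|\mathcal S|]$, and let $h^*\in\mathcal H$ be the true hypothesis. We have $\kappa\le D$ and $\kappa L\le\min\{2D+\tau,b(b+\tau)\}$. Hence

$$3pL\le\alpha/16,\qquad\eta\le\alpha/16,\qquad\min\{bL,D\}\le\kappa L.\tag{2}$$

Write $f_h(s)=z$ if $Q_s(\phi_h(x)=z)\ge1-\alpha$. At most one label qualifies. If none does, $f_h(s)$ is undefined.

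A true edge $(s,a)$ is *sound* for $h$ if $f_h(s)$ and $f_h(T(s,a))$ are defined and

$$f_h(T(s,a))=T_h(f_h(s),a).$$

The edge is *closed* once the key $(h^*,s,a)$ holds at least $7\Lambda/\alpha$ probes, and *open* until then.

#### B.1.1 The tests

**Proposition 4.** *With probability at least $1-\delta/2$, after every round $h^*$ survives and every closed edge is sound for every survivor.*

*Proof.* The true hypothesis never jumps. A probe has at most $3L$ steps, and its actions and keys are determined when it begins. Given the past, $h^*$ therefore errs with probability at most $\alpha/16$. By Lemma 8 and a union bound over keys, $h^*$ is eliminated with probability at most $\delta/4$.

Suppose that $(s,a)$ is unsound for $h$. Consider a probe filed under $(h^*,s,a)$, and let $z=T_h(\phi_h(x),w)$. If $h$ does not err, its last two labels are $z$ and $T_h(z,a)$. By unsoundness, either $Q_s(\phi_h=z)<1-\alpha$ or $Q_{T(s,a)}(\phi_h=T_h(z,a))<1-\alpha$. Lemma 7(a) and (2) show that $h$ errs with conditional probability at least $7\alpha/8$.

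Apply Lemma 8 with a union bound over $(h,s,a)$. Except with probability $\delta/4$, every such $h$ errs on at least $7\alpha n/16-\Lambda$ of the first $n$ probes under that key, for all $n$. This exceeds $\alpha n/8+\Lambda$ when $n\ge7\Lambda/\alpha$. ∎

#### B.1.2 Exploration

Call a round *active* if, at its start, the conclusions of Proposition 4 hold and some edge is open. In this subsection, probabilities are conditional on the history before an active round.

Consider a complete run with hypothesis $h$ and target $y$. Let $z_j$ be the decoded label after $j$ blocks. Let $\bar s_{j+1}$ be the state in which block $j$ would end if no deviation occurred during it. Call block $j$ *exposed* if the edge

$$\big(T(\bar s_{j+1},\mathrm{route}(z',\ell)),\,a\big)$$

is open for some $z'\in[k_h]$, $0\le\ell\le L$ and $a\in\mathcal A$. Exposure is determined when the block begins.

**Proposition 5.** *For each survivor $h$ of largest size, there is a target $y$ such that, with probability at least $1/2$, some block of the run is exposed or $h$ jumps during the run.*

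*Proof.* Suppose not, and fix any $y$. If block $j$ is not exposed, the edges leaving $\bar s_{j+1}$ are closed, so $f_h(\bar s_{j+1})$ is defined.

Let $I_j=1$ if block $j$ is not exposed and fails to end in state $\bar s_{j+1}$ with label $f_h(\bar s_{j+1})$. Otherwise let $I_j=0$. By Lemma 7(a) and (2),

$$\Pr(I_j=1\mid\text{past})\le\alpha+pL+\eta\le9\alpha/8.$$

The conclusion of Lemma 9 holds with probability at least $0.9$. So with positive probability it holds, no block is exposed, and $h$ does not jump. Fix such an outcome, and put $W_j=(d_h(z_j,y)-b)_+$.

Since $h$ does not jump, $W_{j+1}\le W_j+\min\{bL,D\}\le W_j+\kappa L$.

Now suppose that $I_{j-1}=I_j=0$. Then block $j$ starts at $\bar s_j$, with label $z_j=f_h(\bar s_j)$. Block $j-1$ is not exposed, so every edge on the nominal path of block $j$ is closed, and hence sound. Consequently,

$$z_{j+1}=f_h(\bar s_{j+1})=T_h(z_j,\mathrm{route}(z_j,L)).$$

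Each step of the route either reduces the distance to $y$ by one, or moves from $y$ to a label at distance at most $b$. Thus $W_{j+1}\le(W_j-L)_+$.

Lemma 9 now gives $z_K=f_h(\bar s_K)$ and $d_h(z_K,y)\le b\le L$. The last block is not exposed, so the route from $z_K$ to $y$, applied at $\bar s_K$, uses only sound edges. It ends at a state $s_y$ with $f_h(s_y)=y$, all of whose outgoing edges are closed.

Such a state exists for each $y$, and different labels give different states. Since $h^*$ survives, $k_h\ge|\mathcal S|$. The states $s_y$ therefore exhaust $\mathcal S$, so every edge is closed. This contradicts the round being active. ∎

Let $X$ be the $\rho$-mass of hypotheses that jump during the round. Let $Y$ indicate that the probe is filed under $(h^*,s,a)$ for an open edge $(s,a)$.

**Proposition 6.** *In an active round, $\mathbb E[X+Y]\ge\beta$.*

*Proof.* Draw $h\sim\rho$ and $y$ uniformly, and consider a complete run. By Proposition 5, either exposure or a jump by $h$ has probability at least $1/(4N)$.

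*Exposure.* Up to the start of block $j$, the round is distributed as a complete run, whatever the values of $z',\ell,a$. Hence

$$\mathbb EY\ge\frac1{4N}\cdot\frac1{KN(L+1)A}\ge\beta.$$

*Jumps.* Before drawing $h$, sample the noise path for the run. Also sample the observation that each state would emit at each time, keeping the current observation for the current state. Condition on this table.

A *site* $\iota=(t,s,s')$ specifies the states at times $t$ and $t+1$. There are at most $KLN^2$ sites, and a run visits $KL$ of them. The table determines the set $J_h$ of sites at which $h$ jumps. Let $\mu_h(\iota)$ be the probability that a run using $h$ visits $\iota$, and define

$$m(\iota)=\mathbb E_{h\sim\rho}\big[\mu_h(\iota)\mathbb 1[\iota\in J_h]\big].$$

The sampled hypothesis jumps with probability at most $\sum_\iota m(\iota)$. Also, $m(\iota)$ is at most each of $\mathbb E_h\mu_h(\iota)$ and $\rho\{h:\iota\in J_h\}$.

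The mass that jumps during a run is at least the average of $\rho\{h:\iota\in J_h\}$ over the visited sites. Its expectation is therefore at least

$$\frac1{KL}\sum_\iota\mathbb E_h[\mu_h(\iota)]\,\rho\{h:\iota\in J_h\}\ \ge\ \frac1{KL}\sum_\iota m(\iota)^2\ \ge\ \frac{(\sum_\iota m(\iota))^2}{(KLN)^2}.$$

Average over the table using Jensen's inequality. With probability $1/K$ the algorithm draws $j=K-1$, and the round then contains a complete run. Thus

$$\mathbb EX\ge\frac1K\cdot\frac1{(4N)^2(KLN)^2}\ge\beta.\qquad∎$$

#### B.1.3 Phase 1 recovers the dynamics

Consider the rounds in which a given size is the largest surviving size. Each multiplies the number of survivors of that size by at most $e^{-X}$. The values of $X$ in these rounds therefore sum to at most $\ln|\mathcal H|+1\le\Lambda$. Over all rounds,

$$\sum X\le N\Lambda,\qquad\sum Y\le NA\lceil7\Lambda/\alpha\rceil\le8NA\Lambda/\alpha.$$

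Apply Lemma 8 to $(X+Y)/2$. Except with probability $\delta/4$, if all $n_1$ rounds are active then

$$\tfrac12\sum(X+Y)\ge n_1\beta/4-\Lambda\ge5NA\Lambda/\alpha-\Lambda.$$

This contradicts the preceding bounds, because $\alpha\le1/200$. Together with Proposition 4, it follows that with probability at least $1-3\delta/4$, every edge ends up closed and sound for every survivor.

For the hypothesis $h$ chosen in Phase 2, the image of $f_h$ is then nonempty and closed under $T_h$. Since $T_h$ is strongly connected, $f_h$ is onto. Since $k_h\ge|\mathcal S|$, it is a bijection. Take $\sigma=f_h$.

#### B.1.4 Phase 2 recovers the encoder

Identify labels with states through $\sigma$, and consider the collection of one sample with label $s$. Let $I_j=0$ if block $j$ ends at $\bar s_{j+1}$ and that state is decoded correctly, and let $I_j=1$ otherwise. As before, $\Pr(I_j=1\mid\text{past})\le9\alpha/8$.

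Let $W_j=(d(s^{(j)},y_s)-b)_+$, where $s^{(j)}$ is the true state after $j$ blocks. The reversal-time assumption gives $W_{j+1}\le W_j+\kappa L$. If $I_{j-1}=I_j=0$, then $W_{j+1}\le(W_j-L)_+$.

By Lemma 9, with probability at least $0.9$ the run ends within distance $b$ of $y_s$ and is decoded correctly. The final action sequence then nominally ends at $s$. Its length is between $L$ and $2L$, and $2pL\le0.01$.

Let $\nu_s$ be the law of the recorded observation, given the history before the run. Lemma 7(b) gives

$$\nu_s(E)\ge0.89\,Q_s(E)-\eta\quad\text{for }E\subseteq\{\phi^*=s\},$$

$$\nu_s(E)\le0.11\,Q_{s'}(E)+\eta\quad\text{for }E\subseteq\{\phi^*=s'\},\ s'\ne s.$$

Fix an encoder $\phi$ with $\mathrm{err}(\phi):=\sum_sQ_s(\phi\ne s)>\epsilon$. On this sample, its error minus that of $\phi^*$ has conditional mean

$$\nu_s(\phi^*=s,\ \phi\ne s)-\sum_{s'\ne s}\nu_s(\phi^*=s',\ \phi=s).$$

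Over one sweep, these means sum to at least $0.78\,\mathrm{err}(\phi)-N^2\eta\ge\epsilon/2$.

There are at most $n_2N$ error differences, each in $[-1,1]$. By the Azuma–Hoeffding inequality, $\phi$ does at least as well as $\phi^*$ with probability at most $\exp(-n_2\epsilon^2/(8N))\le e^{-\Lambda}$. A union bound over encoders shows that the output has $\mathrm{err}\le\epsilon$, except with probability $\delta/4$.

Finally, each round and each sample uses at most $(K+2)L$ steps. The stated sample complexity follows from $\kappa\le K$ and $KL\le4D+2\tau$. ∎

### B.2 Proof of Theorem 2

**A certificate with few alarms.** Define $c^*$ using $\phi^*$ and the maximizing actions in (1). Let its $v_k$ be $V_{kL}$ rounded down to a multiple of $\epsilon L$. Give unused labels the same entries as some used label. Then $g(c^*)\ge g_\lambda-\epsilon$.

While $c^*$ is followed, (1) implies

$$\mathbb E\big[e^{\lambda(V_i(s_i)-r_i-V_{i+1}(s_{i+1}))}\mid\text{past}\big]\le1.$$

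Iterate this over a window and apply Markov's inequality. The unrounded version of $\Delta_k$ exceeds $\epsilon L$ with probability at most $e^{-\lambda\epsilon L}\le\epsilon^2/(NK^2)$. Rounding adds at most $\epsilon L$, so this also bounds the alarm probability.

Under uniformly random actions, the alarm probability of any certificate is exactly $A^{-L}$ times its alarm probability when followed from the same start. Hence

$$\mathbb EZ_m(c^*)\le\epsilon A^{-L}\frac{\epsilon^2}{NK^2}=\frac\epsilon M.\tag{3}$$

**Alarms are shared.** Condition on the history up to the start of epoch $m$, including its first state and observation. Write $\mathbb E_m$ for this conditional expectation. Define:

- $\nu_{k,c}$, the law of the state at the start of window $k$ when $c$ is followed;
- $\bar\nu_k=\mathbb E_{c\sim\rho_m}\nu_{k,c}$;
- $q_{k,c}(s)$, the probability that $c$ raises an alarm in window $k$ if the window starts at $s$ and $c$ is followed.

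For $k=0$, the last quantity is conditional on the given first observation. For $k\ge1$, it does not depend on how $s$ was reached, because the noise and kernels are fixed.

The expected number of alarms when $c$ is followed throughout the epoch is $a(c)=\sum_{k,s}\nu_{k,c}(s)q_{k,c}(s)$. Put $\zeta=\epsilon/(KN)$. Since $\nu_{k,c}(s)\le1$ and $q_{k,c}(s)\le1$,

$$\nu_{k,c}(s)q_{k,c}(s)\le\nu_{k,c}(s)\mathbb 1[\bar\nu_k(s)<\zeta]+\zeta^{-1}\bar\nu_k(s)q_{k,c}(s).$$

After averaging over $c$ and summing over $k,s$, the first term contributes at most $KN\zeta=\epsilon$. For the second term, the test in step 3 satisfies

$$\mathbb E_mZ_m(c)=\frac{\epsilon}{KA^L}\sum_{k,s}\bar\nu_k(s)q_{k,c}(s).$$

Write $\bar Z_m=\sum_c\rho_m(c)Z_m(c)$ and $\bar g_m=\sum_c\rho_m(c)g(c)$. We obtain

$$\mathbb E_{c\sim\rho_m}a(c)\le\epsilon+M\,\mathbb E_m\bar Z_m.\tag{4}$$

**The reward of an epoch.** If $c$ is followed throughout, the total reward is $v_0(\phi(x_0))-\sum_k\Delta_k$. Without an alarm, this is at least $H(g(c)-2\epsilon)$. Rewards are nonnegative and $g(c)\le1$, so the expected reward per step is at least $g(c)-2\epsilon-a(c)$.

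Testing costs at most a further $\epsilon$. By (4), the average reward $R_m$ in epoch $m$ satisfies

$$\mathbb E_mR_m\ge\bar g_m-M\,\mathbb E_m\bar Z_m-4\epsilon.\tag{5}$$

**The weights.** For $g\in[0,1]$ and $Z\in\{0,1\}$, we have $e^{\gamma g-Z}\le1+\gamma g+\gamma^2-Z/2$. Comparing the total unnormalized weight after $n$ epochs with the weight of $c^*$ gives

$$\sum_{m\le n}\big(\gamma g(c^*)-Z_m(c^*)\big)-\ln|\mathcal C|\le\sum_{m\le n}\big(\gamma\bar g_m+\gamma^2-\bar Z_m/2\big).$$

Divide by $n\gamma$ and take expectations. Using (3) and $\gamma=1/(2M)\le\epsilon$,

$$\frac1n\sum_{m\le n}\mathbb E[\bar g_m-M\bar Z_m]\ge g_\lambda-4\epsilon-\frac{2M\Gamma}n.$$

By (5), the expected average reward is at least $g_\lambda-9\epsilon$ once $n\ge2M\Gamma/\epsilon$. The theorem follows because $A^L\le A(NK^2/\epsilon^2)^{\ln A/(\lambda\epsilon)}$. ∎

### B.3 Proof of Corollary 3

For $P\in\mathcal P(s,\pi(s))$, Hoeffding's lemma gives

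$$-\lambda^{-1}\ln\mathbb E_Pe^{-\lambda u}\ge\mathbb E_Pu-\lambda\omega^2/8=\mathbb E_Pu-\epsilon.$$

Backward induction in (1) yields $V_i(s)\ge(H-i)(g-\epsilon)+u(s)-U$. Since $H\ge K\ge U/\epsilon$, we get $g_\lambda\ge g-2\epsilon$. Now apply Theorem 2. ∎

## C Useful Lemmata

Lemmas 7 and 9 use the parameters of Appendix A.1.

**Lemma 7.** *Suppose that at a stopping time $t$ the agent commits to a sequence $w$ of length $m\ge\tau$, with $pm\le1$. Let $\bar s=T(s_t,w)$, and let $\nu$ be the conditional law of $x_{t+m}$.*

*(a) The total variation distance between $\nu$ and $Q_{\bar s}$ is at most $pm+\eta$.*

*(b) Let $E\subseteq\{\phi^*=s\}$. Then $\nu(E)\le Q_s(E)+\eta$. If $s=\bar s$, then $\nu(E)\ge(1-pm)Q_s(E)-\eta$. If $s\ne\bar s$, then $\nu(E)\le pm\,Q_s(E)+\eta$.*

*Proof.* A Markov chain is within total variation distance $2^{-i}$ of stationarity after $i$ mixing times (Levin and Peres, 2017, Section 4.5). So the conditional law of $e_{t+m}$ is within $\eta$ of $\pi_{\mathcal E}$.

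The noise path can be sampled in advance, independently of all other randomness. Given this path, each step still deviates with conditional probability at most $p$. Hence $\Pr(s_{t+m}\ne\bar s\mid\text{path})\le pm$, which gives (a). Part (b) follows from the same two facts and the identity

$$\nu(E)=\mathbb E\big[\Pr(s_{t+m}=s\mid\text{path})\,\mathcal Q(s,e_{t+m})(E)\big].\qquad∎$$

**Lemma 8.** *Let $\xi_i\in[0,1]$ be adapted, with conditional means $\mu_i$. Each of the following holds simultaneously for all $n$ with probability at least $1-e^{-\Lambda}$:*

$$\sum_{i\le n}\xi_i\le2\sum_{i\le n}\mu_i+\Lambda,\qquad\sum_{i\le n}\xi_i\ge\frac12\sum_{i\le n}\mu_i-\Lambda.$$

*Proof.* On $[0,1]$ we have $e^\xi\le1+2\xi$ and $e^{-\xi}\le1-\xi/2$. Thus $\exp\sum_i(\xi_i-2\mu_i)$ and $\exp\sum_i(\mu_i/2-\xi_i)$ are nonnegative supermartingales. Apply Ville's inequality. ∎

**Lemma 9.** *Let $I_0,\dots,I_{K-1}$ be indicators, each with conditional mean at most $9\alpha/8$ given its predecessors. With probability at least $0.9$, we have $I_{K-1}=0$, and $W_K=0$ for every sequence $W_1,\dots,W_K\in[0,D]$ such that, for $1\le j<K$:*

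- *$W_{j+1}\le W_j+\kappa L$;*
- *$W_{j+1}\le(W_j-L)_+$ whenever $I_{j-1}=I_j=0$.*

*Proof.* Couple the indicators so that $I_j\le B_j$, where the $B_j$ are independent Bernoulli$(9\alpha/8)$ variables. The averages of the last $m$ of the $B_j$ form a reverse martingale in $m$. By Doob's inequality, all these averages are below $1/(16\kappa)$ with probability at least $1-18\kappa\alpha=0.91$.

On this event, $I_{K-1}=0$. Call an index $j$ *bad* if $I_{j-1}=1$ or $I_j=1$. For $1\le m<K$, at most $2(m+1)/(16\kappa)\le m/(4\kappa)$ of the indices $K-m,\dots,K-1$ are bad.

Suppose that $W_K>0$. Let $i$ be the last index with $W_i=0$, or $i=1$ if there is none, and put $m=K-i$. From $i$ onward, each index that is not bad reduces $W$ by at least $L$. Therefore

$$W_K\le W_i-mL+(\kappa+1)L\frac m{4\kappa}\le W_i-\frac{mL}2.$$

Either $W_i=0$, or $m=K-1\ge2D/L$. In both cases $W_K\le0$, a contradiction. ∎

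## D Discussion of Assumptions

Both terms in the tolerance of Theorem 1 are needed, even for independent deviations that ignore the noise.

### D.1 The mixing time

**Proposition 10.** *If $p\ge1/(2\hat t_{\rm mix})$, no algorithm recovers $|\mathcal S|$ with probability greater than $1/2$ on every instance. This holds with unlimited data, $N=2$ and $D=b=1$.*

*Proof.* Let $q=1/(2\hat t_{\rm mix})$. The observation is a bit that starts at $0$. Regardless of the action, it stays unchanged with probability $q$ and otherwise flips. Let $\mathcal F=\{1,x,1-x\}$.

In the first instance, the bit is the endogenous state, $T(s,a)=1-s$, and there is no noise. Deviations have probability $q\le p$.

In the second instance, there is one endogenous state and the bit is exogenous. Its distance from stationarity after $\hat t_{\rm mix}$ steps is $\frac12(1-1/\hat t_{\rm mix})^{\hat t_{\rm mix}}<1/4$.

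Both instances satisfy the assumptions of Section 3 and generate identically distributed data. They have different numbers of endogenous states. ∎

### D.2 The diameter

**Proposition 11.** *For arbitrary deviations, any algorithm that recovers $T$ with probability at least $3/4$ needs at least $e^{pD}/2$ steps on some noise-free instance with $D+1$ states.*

*Proof.* The states $0,\dots,D$ are observed directly, and the agent starts at $0$. Action $1$ always leads to $0$. Action $0$ leads from $i<D$ to $i+1$. In one instance $T(D,0)=0$, and in the other $T(D,0)=D$. The two automata have diameter $D$. They are not isomorphic, because they have different numbers of self-loops.

At each step, send the agent to $0$ with probability $p$. The instances behave identically until state $D$ is reached. A successful algorithm must therefore reach it with probability at least $1/2$. Doing so requires $D$ consecutive steps without being sent back, which occurs within $n$ steps with probability at most $n(1-p)^D\le ne^{-pD}$. ∎
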